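# The Exact Price of Adaptive Exploration in Condorcet Winner Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dueling bandit with a Condorcet winner, an arm can be discarded once some opponent is shown to beat it. Saad, Thuot and Verzelen determined the cost of finding such opponents up to polylogarithmic factors. Their procedure need not know whether these opponents are few and strong or many and weak. We ask what this ignorance costs, and we find the answer with its leading constant. With $K$ arms and error probability $\delta$, the total exploration cost is multiplied by
$$\frac{1}{4\sqrt{2\pi e}}\,\log\frac{K}{\log(1/\delta)},$$
and its confidence-dependent part by twice that. Certification carries no factor depending on $K$. The optimal rule keeps an opponent for as long as it leads by about one standard deviation. The lower bound rests on a sharp inequality for stopped random walks. The same method shows that the $\log T$ factor in adaptive quantile estimation is necessary. We also show that this factor can be removed from the fixed-budget bound in terms of the winner's gaps.

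## 1. Motivation and High-Level Overview

Suppose that we want to show that an arm loses to somebody. If its conquerors are rare and strong, we should try many opponents briefly. If they are common and weak, we should try a few at length. A learner who does not know which case holds must hedge, and this paper computes the cost of the best hedge.

There are $K$ arms and an unknown skew-symmetric gap matrix $\boldsymbol\Delta$. In a duel, arm $i$ beats arm $j$ with probability $1/2+\Delta_{i,j}$, independently of the past. A duel of an arm with itself is a fair coin toss. We assume that there is a Condorcet winner (CW), that is, an arm $i^*$ with $\Delta_{i^*,j}>0$ for all $j\ne i^*$. We call $j$ a *witness* against $i$ if $\Delta_{i,j}<0$.

**Objective.** An algorithm chooses duels adaptively and names an arm after $N_\delta$ duels. It is *$\delta$-correct* if it errs with probability at most $\delta$ on every instance. We seek bounds on $N_\delta$ that hold with probability $1-\delta$. Throughout, $\delta\le1/6$ and
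$$L=\log(1/\delta),\qquad \Lambda=\max\{0,\log(K/L)\},\qquad \kappa=\frac1{4\sqrt{2\pi e}}.$$

**State-of-the-art.** Write the off-diagonal entries of row $i$ in increasing order as $\Delta_{i,(1)}\le\dots\le\Delta_{i,(K-1)}$. For each $i\ne i^*$, choose a sparsity $s_i\geq1$ with $\Delta_{i,(s_i)}<0$, and put $\gamma_i=|\Delta_{i,(s_i)}|$. Sums and maxima over $i$ exclude $i^*$. Following Karnin (2016) and Maiti et al. (2024), Saad, Thuot and Verzelen (2026), henceforth STV, introduced
$$H_{\rm certify}=\sum_i\frac{L}{\gamma_i^2},\qquad H_{\rm explore}=\sum_i\frac{K}{s_i\gamma_i^2}+L\max_i\frac{K}{s_i\gamma_i^2}.$$

Their algorithm does not know $\boldsymbol s$. Up to logarithmic factors, its budget is at most the smaller of $\min_{\boldsymbol s}(H_{\rm certify}+H_{\rm explore})$ and $L\sum_i\Delta_{i^*,i}^{-2}$. These factors include a sixth power of a logarithm on the exploration sum. Their local lower bound holds even for a learner who is told $\boldsymbol s$ and the $\gamma_i$, so it cannot detect a cost of adaptation. Their quantile subroutine adapts to an unknown accuracy and loses a factor $\log T$ at budget $T$, which also appears in their fixed-budget bounds.

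> **Question.** Is adaptation to the unknown sparsity free? If not, which of these logarithms are real, and what is the best way to search?

**Contributions.** Define
$$h_i=\frac{K}{\sum_{j\le s_i}\Delta_{i,(j)}^2}\le\frac K{s_i\gamma_i^2},\qquad H^+_{\rm certify}=\sum_i\frac{L+\log\log(e/\gamma_i)}{\gamma_i^2}.$$
The iterated logarithm is needed already for $K=2$ (Farrell, 1964).

1. We give an algorithm whose budget, for large $\Lambda$ and $L$ and every $\boldsymbol s$, is essentially at most
$$O(H^+_{\rm certify})+\kappa\Lambda\Big(\sqrt{\textstyle\sum_i h_i}+\sqrt{2L\max_i h_i}\Big)^2 .$$
2. We prove that the factor $\Lambda$ is necessary on both exploration terms, and that neither constant, $\kappa$ or $2\kappa$, can be lowered.
3. We prove that the $\log T$ factor in the quantile subroutine is necessary when $T$ is polynomial in $K$. By avoiding quantiles, we remove it from the fixed-budget bound based on the winner's gaps.

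**Emblematic regimes.**

- *Many arms, moderate confidence.* Let $\Delta_i^-$ be the negative part of row $i$. STV identify $\sum_iK/\|\Delta_i^-\|_2^2$ as the exploration cost up to polylogarithmic factors. The best possible multiplier of this quantity is asymptotically $\kappa\log K$.
- *Very high confidence.* The price decreases with $\delta$. When $L\ge K$, our bound is $O(H^+_{\rm certify}+H_{\rm explore})$.

**Technical Innovations.** The usual change of measure lets one duel carry full information about every possible gap size at once. We show that this is impossible for sparse signals: the efficiency of any sampling rule, integrated over the logarithm of the gap, is bounded by an explicit constant (Lemma B.2). The near-extremal rules stop on a square-root boundary, and they give the algorithm. No likelihood is computed. An arm is discarded when a list of matches fails to finish on time.

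**Organization.** Section 2 gives the algorithms and their guarantees, Section 3 the lower bounds, and Section 4 a discussion. Appendix A covers related work. All proofs are in Appendices B–D.

## 2. Upper Bounds: Algorithm and Guarantees

Fix $\varepsilon\in(0,1/6]$. The algorithm uses constants $c,\eta,\lambda_0,R,x_0$ from Lemma B.1 and $C_1,C_2$ from Lemma C.1. They depend only on $\varepsilon$. One should think of $c$ as slightly above $1$ and of $\eta$ as small. Put $\Gamma=(1+8\varepsilon)\Lambda+C_1$. The symbol $C_\varepsilon$ denotes a constant that depends only on $\varepsilon$ and may change from line to line.

**Subroutines: two kinds of trial.** A trial duels arm $i$ repeatedly against one opponent $j$. Let $S_n$ be the number of wins of $j$ minus the number of wins of $i$ after $n$ duels.

- A *square-root trial with head start $x$* ends at
$$\tau_x=\inf\{n\ge1:\ x+S_n\le c\sqrt n+\eta n/x\}.$$
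- A *block trial with block length $b$* ends at the first positive multiple $n$ of $b$ such that $S_n\le n/\sqrt b$.

Against a witness, a trial may never end.

> **Algorithm 1: Probe$(i,t,\ell)$.**
> 1. Set $u=t/\Gamma$, $M=K\lceil\ell/K\rceil$, and
> $$x_-^2=x_0^2\max\{1,u/M\},\quad x_+^2=\varepsilon\lambda_0t/\ell,\quad b=\lceil20R^2x_-^2\rceil,\quad\rho=\min\{1,10u/M\}.$$
> 2. Draw a Poisson process of intensity $2(c^2-1)u\,x^{-3}dx$ on $[x_-,x_+]$ (empty if $x_->x_+$). For each point $x$, list a square-root trial with head start $x$ against an independent uniform opponent in $[K]$.
> 3. Take $M/K$ copies of each arm. For each copy, independently with probability $\rho$, list a block trial of block length $b$ against it.
> 4. Run the listed trials one after another on fresh duels. **Accept** if they all end within $t$ duels in total. Otherwise interrupt them and **reject**.

> **Algorithm 2: fixed-confidence identification.** All arms start active. At stage $r=1,2,\dots$, set $\ell_r=\log(4r^2/\delta)$ and $t_r=(2C_2\ell_1/\varepsilon)(1+\varepsilon)^r$. Run Probe$(i,t_r,\ell_r)$ on each active arm $i$ in turn, and remove $i$ if the probe rejects. As soon as a single arm is left, return it.

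**Theorem 2.1.** *Algorithm 2 is $\delta$-correct and stops almost surely. For every instance with a CW and every $\boldsymbol s$, with probability at least $1-\delta$,*
$$N_\delta\le C_\varepsilon H^+_{\rm certify}+\big((1+14\varepsilon)\kappa\Lambda+C_\varepsilon\big)\Big(\sqrt{\textstyle\sum_ih_i}+\sqrt{2\log(2/\delta)\max_ih_i}\Big)^2 .$$

**Corollary 2.2.** *Let $\bar h_i=K/\|\Delta_i^-\|_2^2$. Suppose that $K\to\infty$, that $L+\log\log\max_i\bar h_i=o(\log K)$, and that $L\max_i\bar h_i=o(\sum_i\bar h_i)$. Then, with probability at least $1-\delta$,*
$$N_\delta\le\big(1+O(\varepsilon)+o(1)\big)\frac{\log K}{4\sqrt{2\pi e}}\sum_i\frac{K}{\|\Delta_i^-\|_2^2}.$$

If the $\gamma_i$ are known, block trials alone give the budget $O(H^+_{\rm certify}+H_{\rm explore})$; see Remark C.2. The factor $\Lambda$ is therefore a price of adaptation.

**Guarantees: intuition.** Take $c=1$ and $\eta=0$. A tied opponent survives $n\gg x^2$ duels with probability of order $x^2/n$, so each doubling of the match length costs the same on average. A witness with gap $\gamma$ escapes once it has survived about $\gamma^{-2}$ duels, which has probability proportional to $\gamma^2$. The rule thus finds witnesses at a rate proportional to $\|\Delta_i^-\|_2^2$, whatever their sizes.

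With $t$ duels available, only match lengths between about $t/K$ and $t/L$ need this treatment. Shorter matches can be played against everybody, and longer ones are too few to certify anything. This range has logarithmic width $\Lambda$.

**Fixed budget.** Let $H_2=\max_kk/\Delta_{i^*,(k)}^2$, which is at most $H_{\rm cw}=\sum_i\Delta_{i^*,i}^{-2}$. Theorem C.1 of STV has an error exponent of order $T/(H_{\rm cw}\log K\log T)$. Appendix C.3 describes a procedure whose exponent is linear in $T$.

**Theorem 2.3.** *There is an algorithm that takes only $K$ and $T$ as input, uses at most $T$ duels, and satisfies*
$$\mathbb P(\hat\imath\ne i^*)\le2\lceil\log_2K\rceil\exp\Big(-\frac{T}{192\lceil\log_2K\rceil H_2}\Big).$$

As a function of $H_2$, this exponent is optimal up to a constant. Indeed, by Theorem E.1 of STV, for any prescribed winner gaps in $(0,1/4)$, every algorithm errs with probability at least $\frac14e^{-22T/H_{\rm cw}}$ on some instance with these gaps. When $\Delta^2_{i^*,(k)}$ is proportional to $k$, we have $H_{\rm cw}\ge H_2\log K$.

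## 3. Lower Bounds for Adaptive Procedures

Let $\mathbb D_{\rm cw}$ be the set of gap matrices with a CW and entries in $[-1/4,1/4]$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds whenever $L\ge C_\varepsilon$ and $K\ge C_\varepsilon L$. Take any algorithm that is $\delta$-correct on $\mathbb D_{\rm cw}$, and either of the choices*
$$\text{(i)}\quad \omega=1,\ \ H=\sum_ih_i;\qquad\qquad\text{(ii)}\quad\omega=2,\ \ H=L\max_ih_i .$$
*Then there are $\boldsymbol\Delta\in\mathbb D_{\rm cw}$ and $\boldsymbol s$, with $h_i=K/(s_i\gamma_i^2)$ for all $i\neq i^*$, such that*
$$H^+_{\rm certify}+H_{\rm explore}\le(1+\varepsilon)H\qquad\text{and}\qquad\mathbb P_{\boldsymbol\Delta}\big(N_\delta>(1-\varepsilon)\,\omega\kappa\Lambda H\big)>\delta .$$

The first inequality says that all terms other than $H$ are negligible on the hard instance. Hence neither leading constant of Theorem 2.1 can be lowered by enlarging the other constants. It also follows that the factor hidden in the main theorem of STV must grow at least like $\Lambda$, whatever the algorithm.

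**Proof sketch.** We draw the density $p$ of witnesses in a row log-uniformly, and choose their gap so that $h_i$ is essentially independent of $p$. A correct algorithm must distinguish this row from a row of ties. By Lemma B.2, the average information per duel is at most about $1/(\kappa\Lambda h_i)$, so the search time has at least an exponential tail. In case (i), the means of these times add up. In case (ii), the tail gives the factor $L$, and the factor $2$ appears because two candidate winners must both be searched.

The same method applies to the task solved by the Range-Quantile subroutine of STV. Consider $K$ Bernoulli arms with ordered means $\mu_{(1)}\le\dots\le\mu_{(K)}$.

**Theorem 3.2.** *There are universal constants $c_0,m_0>0$ with the following property. Let $Q\ge2$ and $m=\min\{K,T\}/\log(2Q)\ge m_0$. Suppose that an estimator $\hat t$, based on $T$ adaptive samples, satisfies*
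$$\mathbb P\big(\hat t\notin[\mu_{(\lceil K/8\rceil)}-\epsilon,\ \mu_{(\lceil K/4\rceil)}+\epsilon]\big)\le Q\,e^{-\epsilon^2T/\lambda}$$
*for all means and all $\epsilon\in(0,1)$. Then $\lambda\ge c_0\log m$.*

Corollary B.2 of STV achieves $Q=\log T$ and $\lambda=O(\log T)$. Its exponent is therefore of optimal order when $T\le K^{O(1)}$.

## 4. Discussion

Exactly one logarithm in $K$ is intrinsic to the exploration–certification bound. It multiplies only the exploration cost, and it disappears once $\log(1/\delta)$ reaches $K$.

The constants are sharp for guarantees that hold on all instances, in the limit of small $\delta$ and large $K/L$. We do not claim that every single instance pays this price. The additive constants $C_\varepsilon$ are not explicit, so the algorithm is not tuned for small $K$. Theorem 2.1 does not include the bound in terms of the winner's gaps, which can be added by running the algorithm of Maiti et al. (2024) in parallel. The sharp constant in Theorem 3.2 remains open.

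## Appendix A. Comparison to related frameworks

**Dueling bandits.** The reduction from identification to detecting a negative entry, through a matrix with two weak winners, is due to STV. They combine it with detection bounds in the style of Castro (2014). We reuse the reduction and replace the information bound. Wang and Ding (2026) give guarantees in terms of a minimal gap, which do not involve sparsity.

**Searching for a biased coin.** When the bias is known, repeated sequential tests are optimal (Lai et al., 2011; Chandrasekaran and Karp, 2014). Jamieson et al. (2016) adapt to an unknown bias and frequency at a logarithmic cost. Chen et al. (2017) detect an $\ell_2$ signal with polylogarithmic overhead. We know of no earlier proof that a logarithmic overhead is necessary for unrestricted sampling rules.

The closest analogue is the logarithmic price of universal restarts (Luby et al., 1993). There, a run reveals nothing before it succeeds. Here every duel is informative, and the lower bound must cover all uses of that information.

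**Other prices of adaptation.** In ordinary best-arm identification, unknown gaps cost an entropy term at fixed confidence (see Yao et al., 2026) and a factor $\log K$ at fixed budget (Carpentier and Locatelli, 2016). Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones with logarithmic losses. Our factor $\Lambda$ arises at fixed confidence, already with one hard row.

**Borrowed tools.** The critical role of the boundary $\sqrt n$ goes back to Blackwell and Freedman (1964) and Shepp (1967). Proving sharp stopping inequalities through self-similar supersolutions follows Davis (1976). Theorem 2.3 combines Sequential Halving (Karnin et al., 2013), sparring between online learners (Ailon et al., 2014), projected gradient ascent (Zinkevich, 2003), and capped weights (Warmuth and Kuzmin, 2008).

## Appendix B. Intermediate results: stopped random walks

Under $\mathbb P_\theta$, the walk $S_n$ has independent $\pm1$ steps of mean $\theta$, which we call the bias. We write $W$ for a standard Brownian motion.

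### B.1 What square-root trials achieve

**Lemma B.1.** *For every $\varepsilon\in(0,1)$ there are $c\in(1,\sqrt3]$, $\eta,\lambda_0\in(0,1]$, $R\ge1$ and $x_0\ge2$ such that:*

*(a) If $\theta\le0$, $x\ge x_0$ and $0\le\lambda\le\lambda_0/x^2$, then $(c^2-1)\,\mathbb E_\theta[e^{\lambda\tau_x}-1]\le(1+\varepsilon)\lambda x^2$.*

*(b) If $0<\theta\le1/x_0$, then*
$$(c^2-1)\int_{1/(R\theta)}^{R/\theta}\mathbb P_\theta(\tau_x=\infty)\,\frac{2\,dx}{x^3}\ge(1-\varepsilon)\sqrt{2\pi e}\;\theta^2 .$$

*Proof.* **Step 1: a Brownian computation.** Let $\sigma=\inf\{t:1+W_t\le c\sqrt t\}$. Optional stopping gives $c^2\mathbb E(\sigma\wedge t)\le1+\mathbb E(\sigma\wedge t)$, so $\mathbb E\sigma<\infty$. Wald's identities then give
$$c\,\mathbb E\sqrt\sigma=1,\qquad\mathbb E\sigma=1/(c^2-1).$$

Let $F_c(v)$ be the probability that $1+W_t+vt>c\sqrt t$ for all $t$. It vanishes for $v\le0$. By Girsanov's theorem, for every real $v$,
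$$e^vF_c(v)=e^v-\mathbb E\,e^{cv\sqrt\sigma-v^2\sigma/2}.$$
For $v>0$, subtract the same identity at $-v$ and use $\sinh v\ge v=cv\,\mathbb E\sqrt\sigma$. This gives
$$e^vF_c(v)\ge2\,\mathbb E\,g_c(v\sqrt\sigma),\qquad\text{where } g_c(y)=cy-\sinh(cy)\,e^{-y^2/2}.$$
We have $g_c\ge0$, because $\sinh z\le ze^{z^2/6}$ and $c^2\le3$. Integrating over $v\le V$, we get for all $V,Y>0$
$$\int_0^\infty F_c(v)\frac{2\,dv}{v^3}\ge4e^{-V}\,\mathbb E\Big[\sigma\int_0^{V\sqrt\sigma}\frac{g_c(y)}{y^3}dy\Big]\ge4e^{-V}\Big(\mathbb E\sigma-\frac{Y^2}{V^2}\Big)\int_0^Y\frac{g_c(y)}{y^3}dy .$$

Now $g_1''(y)=y(2\cosh y-y\sinh y)e^{-y^2/2}$. Also $g_1(y)=O(y^3)$ at zero, and $g_1'$ is bounded. Integrating by parts,
$$\int_0^\infty\frac{g_1(y)}{y^3}dy=\frac12\int_0^\infty\frac{g_1''(y)}{y}dy=\frac12\int_0^\infty\cosh(y)\,e^{-y^2/2}dy=\frac{\sqrt{2\pi e}}4 .$$
Let $c\downarrow1$ using Fatou's lemma, and then let $V\downarrow0$ and $Y\to\infty$. We obtain
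$$\liminf_{c\downarrow1}\ (c^2-1)\int_0^\infty F_c(v)\frac{2\,dv}{v^3}\ge\sqrt{2\pi e}.$$
The integral $\int_0^\infty F_c(v)\,2(v+\eta)^{-3}dv$ increases to the one above as $\eta\downarrow0$. We can therefore fix $c$, then $\eta$, then $R$, so that
$$(c^2-1)\int_{1/R}^RF_c(v-\eta)\frac{2\,dv}{v^3}>(1-\varepsilon)\sqrt{2\pi e}.\tag{1}$$

**Step 2: proof of (b).** Fix $v>\eta$, put $x=v/\theta$, and let $\theta\downarrow0$. By the invariance principle, the interpolated path $t\mapsto S_{x^2t}/x$ converges in law to $W_t+vt$ on each interval $[0,Y]$. Staying strictly above a continuous curve on $[0,Y]$ is an open condition. Hence $\liminf\mathbb P_\theta(\tau_x>Yx^2)\ge F_c(v-\eta)$.

Put $w=(v-\eta)/2$ and take $Y\ge c^2/w^2$. Stopping at a time $n>Yx^2$ requires $S_n-\theta n\le-wn/x$. By the maximal inequality for the supermartingale $\exp\{-\frac wx(S_n-\theta n)-\frac{w^2n}{2x^2}\}$, this happens with probability at most $e^{-w^2Y/2}$. Letting $Y\to\infty$ gives
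$$\liminf_{\theta\downarrow0}\mathbb P_\theta(\tau_{v/\theta}=\infty)\ge F_c(v-\eta).$$
After the substitution $v=\theta x$, Fatou's lemma and (1) give (b) for all large $x_0$.

**Step 3: proof of (a).** By monotone coupling, we may assume $\theta=0$. For $1\le n\le\tau_x$ we have $x+S_n\ge c\sqrt{n-1}-1\ge c\sqrt n-3$. Stopping the martingale $(x+3+S_n)^2-n$ therefore gives
$$(c^2-1)\,\mathbb E\tau_x\le(x+3)^2 .$$
A Chernoff bound gives
$$\mathbb P(\tau_x>n)\le\mathbb P(S_n>\eta n/x-x)\le e^{\eta-\eta^2n/(2x^2)}.$$
Thus $\mathbb E[\tau_x^2e^{\lambda\tau_x}]\le C_\eta x^4$ whenever $\lambda\le\eta^2/(4x^2)$. Since $e^y-1\le y+y^2e^y$ for $y\geq0$, claim (a) follows by taking $\lambda_0$ small and $x_0$ large. ∎

### B.2 What no rule can exceed

**Lemma B.2.** *Let $N$ be a bounded stopping time of the fair walk, possibly using independent randomness. Let $z_a=e^{aS_N}/\cosh^N(a)$, which is the likelihood ratio of bias $\tanh a$ against bias $0$.*

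*(a) There are universal numbers $\xi(A)$, defined for $A\ge e$ and tending to $\sqrt{2\pi e}$ as $A\to\infty$, such that*
$$\int_0^\infty\mathbb E_0(z_a-A)_+\,\frac{2\,da}{a^3}\le\xi(A)\,\mathbb E_0N .$$

*(b) With $\phi(z)=(z-1)^2/(z+1)$ and a universal constant $C$,*
$$\int_0^\infty\mathbb E_0\,\phi\Big(\frac{z_a+z_{-a}}2\Big)\frac{2\,da}{a^3}\le C\,\mathbb E_0N .$$

*Proof.* **Step 1: passage to Brownian motion.** Realize the walk as the successive unit displacements of $W$, and let $\tau$ be the time at which the $N$-th is completed. The durations of these displacements are independent of each other and of the signs. Each has mean $1$, and its Laplace transform at $a^2/2$ is $1/\cosh a$.

It follows that $\mathbb E\tau=\mathbb E_0N$. It also follows that $z_a$ is the conditional expectation of $e^{aW_\tau-a^2\tau/2}$ given the signs and the independent randomness. Both $(z-A)_+$ and $\phi$ are convex. By Jensen's inequality and the substitution $z=a\sqrt\tau$, the two integrals are at most $\mathbb E[\tau f_A(W_\tau/\sqrt\tau)]$ and $\mathbb E[\tau f(W_\tau/\sqrt\tau)]$, where
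$$f_A(y)=\int_0^\infty\big(e^{zy-z^2/2}-A\big)_+\frac{2\,dz}{z^3},\qquad f(y)=\int_0^\infty\phi\big(\cosh(zy)e^{-z^2/2}\big)\frac{2\,dz}{z^3}.$$
The event $\tau=0$ contributes zero.

**Step 2: a supersolution.** Put $\psi(y)=0$ for $y\le1$, and
$$\psi(y)=(y-1)^2+\int_1^y(y-z)^2e^{(z^2-1)/2}dz\qquad\text{for }y>1.$$
The function $\psi$ is nonnegative and has a locally Lipschitz derivative. On $(1,\infty)$ we have $\psi'''=2e^{(y^2-1)/2}$, so
$$\psi(y)\sim2e^{-1/2}\,y^{-3}e^{y^2/2}\qquad(y\to\infty).\tag{2}$$
On that interval, $2\psi-y\psi'+\psi''$ has second derivative $\psi''''-y\psi'''=0$. At $1^+$ it has value $2$ and slope $0$, so it equals $2$ throughout. Off the curve $x=\sqrt t$, this means
$$\Big(\partial_t+\tfrac12\partial_x^2\Big)\big[t\,\psi(x/\sqrt t)\big]=\mathbf 1\{x>\sqrt t\}\le1 .$$

Apply Itô's formula to $t\,\psi(W_t/\sqrt t)$ from a time $t_0>0$; it is valid because $\psi'$ is locally Lipschitz. With $\tau'=\tau\vee t_0$, localization and Fatou's lemma give
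$$\mathbb E\big[\tau'\psi(W_{\tau'}/\sqrt{\tau'})\big]\le t_0\,\mathbb E\psi(W_1)+\mathbb E\tau .$$
By (2), $\mathbb E\psi(W_1)$ is finite. Letting $t_0\downarrow0$ yields
$$\mathbb E\big[\tau\,\psi(W_\tau/\sqrt\tau)\big]\le\mathbb E\tau.\tag{3}$$

**Step 3: comparison with $\psi$.** For $y\ge0$, define the continuous function
$$G(y)=\int_{1/(1+y)}^\infty e^{zy-z^2/2}\,\frac{2\,dz}{z^3}.$$
The range $z\le y/2$ contributes at most $(1+y)^2e^{3y^2/8}$. On the remaining range, complete the square and use dominated convergence. This gives $G(y)\sim2\sqrt{2\pi}\,y^{-3}e^{y^2/2}$. By (2),
$$G(y)/\psi(y)\longrightarrow\sqrt{2\pi e}.$$

If $e^{zy-z^2/2}>A\ge e$ with $z>0$, then $y>\sqrt{2\log A}$ and $z>1/y$. Hence $f_A\le\xi(A)\psi$, where $\xi(A)$ is the supremum of $G/\psi$ over $y\ge\sqrt{2\log A}$. Together with (3), this proves (a).

For (b), note that $f$ is even and take $y\geq0$. When $z\le1/(1+y)$, we have $|\cosh(zy)e^{-z^2/2}-1|\le z^2(1+y)^2$. Use $\phi(w)\le(w-1)^2$ on this range and $\phi(w)\le1+w$ on the rest. Then
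$$f(y)\le2(1+y)^2+G(y)\le C(1+\psi(y)).$$
Now apply (3) to $W$ and to $-W$. ∎

Next consider finitely many coins, and an adaptive rule that makes a bounded number $N$ of tosses. Let $\mathbb P_0$ be the law of its transcript when all coins are fair. For $\beta>0$ and $0<p_-<p_+\le1/2$, define a prior $\Pi$ as follows. Draw $\log p$ uniformly from $[\log p_-,\log p_+]$ and set $a=\sqrt{\beta/p}$. Each coin then independently gets bias $\tanh a$ with probability $p$, and is fair otherwise.

**Corollary B.3.** *For every $A\ge e$,*
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\Pi)\le\frac{\beta\,\big(\xi(A)+A^2p_+\big)}{\log(p_+/p_-)}\;\mathbb E_0N .$$

*Proof.* Let $N_j$ be the number of tosses of coin $j$, and $z_{a,j}$ its likelihood ratio. If the other coins are regarded as independent randomness, then $N_j$ is a stopping time for coin $j$.

Put $D(w)=w-\log(1+w)$. For fixed $p$, the likelihood ratio of the transcript is $\prod_j(1-p+pz_{a,j})$. Since $\mathbb E_0z_{a,j}=1$,
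$$\mathrm{KL}(\mathbb P_0,\mathbb P_p)=\sum_j\mathbb E_0\,D\big(p(z_{a,j}-1)\big).\tag{4}$$
We have $D'\le1$, and $D(w)\le w^2$ for $w\ge-1/2$. Hence
$$D(p(z-1))\le p(z-A)_++p^2(z\wedge A-1)^2 .$$
The function $z\mapsto D(z-1)$ has its minimum $0$ at $z=1$, and second derivative at least $A^{-2}$ on $(0,A]$. So $(z\wedge A-1)^2\le2A^2D(z-1)$. Moreover,
$$\mathbb E_0D(z_{a,j}-1)=\mathbb E_0N_j\,\log\cosh a\le a^2\,\mathbb E_0N_j/2 .$$
Thus (4) is at most $p\sum_j\mathbb E_0(z_{a,j}-A)_++A^2\beta p\,\mathbb E_0N$.

Average this bound against $dp/(p\log(p_+/p_-))$, using the convexity of KL. Since $|dp|=2\beta a^{-3}da$, Lemma B.2(a) finishes the proof. ∎

## Appendix C. Proofs of Section 2

### C.1 Guarantees for one probe

**Lemma C.1.** *The constants $C_1,C_2\geq1$ can be chosen so that the following holds for all $\ell\ge L$ and $t\ge C_2\ell$.*

*(a) Probe$(i^*,t,\ell)$ rejects with probability at most $2e^{-\ell}$.*

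*(b) If $i\ne i^*$ and $\gamma_i^2t\ge C_2\ell$, then Probe$(i,t,\ell)$ accepts with probability at most $\exp\{-(1-\varepsilon)t/(\kappa\Gamma h_i)\}$.*

*Proof.* Give each listed trial its own infinite sequence of outcomes. A trial against $j$ has bias $\theta=-2\Delta_{i,j}\in[-1,1]$.

**(a)** All biases are nonpositive. Since $\ell\le M\le K+\ell\le2e^\Lambda\ell$, we have $x_+^2/x_-^2\le\Gamma e^\Lambda$. Let $X$ be the total length of the square-root trials, and take $\lambda=\lambda_0/x_+^2=\ell/(\varepsilon t)$. The exponential formula for Poisson processes and Lemma B.1(a) give
$$\log\mathbb Ee^{\lambda X}\le(1+\varepsilon)\lambda u(\Lambda+\log\Gamma).$$
So, with probability at least $1-e^{-\ell}$,
$$X\le(1+\varepsilon)(\Lambda+\log\Gamma)\,u+\varepsilon t .$$

By Hoeffding's inequality, the number $Y$ of blocks in a block trial satisfies $\mathbb P(Y>k)\le e^{-k/2}$. Hence $\mathbb Ee^{Y/4}\le3$. With probability at least $1-e^{-\ell}$, the block trials therefore use at most
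$$b\,(8\rho M+4\ell)\le C'(u+\ell)\tag{5}$$
duels, where $C'$ depends only on $R$ and $x_0$.

Choose $C_2\ge C'/\varepsilon$. Choose $C_1$ so that $(1+\varepsilon)\log y+C'\le\varepsilon y$ for all $y\ge C_1$. Since $\varepsilon\le1/6$, we have $(1+\varepsilon)\Lambda\le(1-3\varepsilon)\Gamma$. The two totals then add up to at most $t$.

**(b)** Also require $C_2\ge R^2/(\varepsilon\lambda_0)$. Each of the $s_i$ strongest witnesses then has bias $\theta\ge R/x_+$. The probe rejects if some listed trial is endless. We distinguish two kinds of witness.

*Case $\theta\le1/(Rx_-)$.* Here $[1/(R\theta),R/\theta]\subset[x_-,x_+]$ and $\theta\le1/x_0$. The number of endless square-root trials against this witness is Poisson. By Lemma B.1(b), its mean is at least $(1-\varepsilon)\sqrt{2\pi e}\,u\theta^2/K$.

*Case $\theta>1/(Rx_-)$.* Here $\theta^2b\ge16$, so a block trial ends with probability at most
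$$\sum_{k\ge1}e^{-k(\theta\sqrt b-1)^2/2}\le e^{-\theta^2b/4}.\tag{6}$$
Consider one copy of the witness. It yields no endless trial with probability at most $e^{-\theta^2b/4}$ if $\rho=1$, and at most $e^{-\rho/2}$ if $\rho<1$. Both bounds are at most $e^{-5u\theta^2/M}$. There are $M/K$ copies, and $5>\sqrt{2\pi e}$.

These events are independent across witnesses, and $\sum\theta^2/K=4/h_i$. So the probe accepts with probability at most $\exp\{-4(1-\varepsilon)\sqrt{2\pi e}\,u/h_i\}$, as claimed. ∎

**Remark C.2.** If $\gamma_i$ is known, use only block trials, with $b=\lceil\max\{4/\gamma_i^2,c't/M\}\rceil$ and $\rho=\min\{1,c't\gamma_i^2/M\}$ for a small universal $c'$. When $\gamma_i^2t/\ell$ exceeds a universal constant, the left side of (5) is at most $t$. By (6), a suboptimal arm is accepted with probability at most $\exp\{-c'ts_i\gamma_i^2/(2K)\}$. The proof below then gives a budget $O(H^+_{\rm certify}+H_{\rm explore})$.

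### C.2 Proof of Theorem 2.1 and Corollary 2.2

**Correctness.** We have $t_r\ge2C_2r\ell_1\ge C_2\ell_r$. By Lemma C.1(a), the CW is ever removed with probability at most $\sum_r2e^{-\ell_r}\le\delta$.

**Sample complexity.** Generate all probes in advance. For $i\ne i^*$, let $r_i$ be the first stage whose probe rejects $i$. These variables are independent. With $T_r=t_1+\dots+t_r$,
$$N_\delta\le\sum_iT_{r_i}+\max_iT_{r_i},$$
where the last term pays for the probes of $i^*$.

Put $v_i=\gamma_i^{-2}(L+\log\log(e/\gamma_i))$. Since $r\le C_\varepsilon\log t_r$, whenever $y=\gamma_i^2t_r\ge1$ we have
$$\ell_r\le C_\varepsilon+L+2\log\log(e/\gamma_i)+2\log\log(ey).$$
So $\gamma_i^2t_r\ge C_2\ell_r$ holds from some stage $r_i^0\ge1$ onward, with $T_{r_i^0}\le C_\varepsilon v_i$. For $r\ge r_i^0$, Lemma C.1(b) gives
$$\mathbb P(r_i>r)\le\exp\Big\{-\frac{(1-\varepsilon)(T_r-T_{r_i^0})}{\kappa\Gamma h_i}\Big\}.$$
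Thus $T_{r_i-1}$ is stochastically dominated by $T_{r_i^0}+\kappa\Gamma h_iE_i/(1-\varepsilon)$, where the $E_i$ are independent standard exponential variables. Since $T_r=t_1+(1+\varepsilon)T_{r-1}$, the budget is stochastically dominated by
$$C_\varepsilon H^+_{\rm certify}+\frac{1+\varepsilon}{1-\varepsilon}\,\kappa\Gamma\Big(\sum_ih_iE_i+\max_ih_iE_i\Big).$$
In particular, it is almost surely finite.

Write $\Sigma=\sum_ih_i$, $h=\max_ih_i$ and $L'=\log(2/\delta)$. By Bernstein's inequality for exponential variables, with probability at least $1-\delta/2$,
$$\sum_ih_iE_i\le\Sigma+\sqrt{2\Sigma hL'}+hL' .$$
For $y\ge h$, we have $\sum_ie^{-y/h_i}\le(\Sigma/h)e^{-y/h}$. So, with probability at least $1-\delta/2$,
$$\max_ih_iE_i\le hL'+h\log(\Sigma/h)\le hL'+\sqrt{\Sigma h}.$$
The two bounds add up to at most $(\sqrt\Sigma+\sqrt{2hL'})^2$. Finally, $\frac{1+\varepsilon}{1-\varepsilon}(1+8\varepsilon)\le1+14\varepsilon$. This proves the theorem.

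**The corollary.** Let $s_i$ count the witnesses with $\Delta_{i,j}^2\ge\varepsilon/\bar h_i$. The other witnesses carry at most a fraction $\varepsilon$ of $\|\Delta_i^-\|_2^2$. Hence $h_i\le\bar h_i/(1-\varepsilon)$ and $\gamma_i^{-2}\le\bar h_i/\varepsilon$. The assumptions give $H^+_{\rm certify}=o(\log K)\sum_i\bar h_i$, and the claim follows. ∎

### C.3 The fixed-budget procedure and proof of Theorem 2.3

The procedure runs $P=\lceil\log_2K\rceil$ phases. In a phase with $n$ active arms, put $B=\lfloor T/(nP)\rfloor$ and $n'=\lceil n/2\rceil$. If $B=0$, keep any $n'$ arms. If $n=2$, keep the winner of $B$ direct duels.

Otherwise, let $\mathcal P$ be the set of distributions on the active arms with all weights at most $1/n'$, and let $p_1$ be uniform. For $t=1,\dots,B$:

1. Each active arm $i$ duels an independent opponent drawn from $p_t$. Set $g_{t,i}=1/2$ if it wins and $g_{t,i}=-1/2$ otherwise.
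2. Let $p_{t+1}$ be the Euclidean projection of $p_t+\alpha g_t$ on $\mathcal P$, where $\alpha=2/(n\sqrt B)$.

Keep the $n'$ arms with the largest totals $\sum_tg_{t,i}$.

*Proof.* Condition on the active set, and suppose that it contains $i^*$, with $n\ge3$ and $B\geq1$. Let $q\in\mathcal P$ be uniform on the arms that are kept. Telescoping $\|q-p_t\|^2$ gives
$$\sum_t\langle q-p_t,g_t\rangle\le\frac{\|q-p_1\|^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|^2\le\frac1{2\alpha n}+\frac{\alpha Bn}8=\frac{\sqrt B}2 .$$
Put $Y_t=g_{t,i^*}-\langle p_t,g_t\rangle\in[-1,1]$. If $i^*$ is discarded, then its total is at most $\sum_t\langle q,g_t\rangle$, and so $\sum_tY_t\le\sqrt B/2$.

Let $k=\lfloor n'/2\rfloor\ge n/6$ and $\gamma=\Delta_{i^*,(k)}$. At most $k$ arms $j$, including $i^*$, have $\Delta_{i^*,j}<\gamma$, and they carry weight at most $1/2$. By skew-symmetry, $p_t^\top\boldsymbol\Delta p_t=0$. Hence $Y_t$ has conditional mean at least $\gamma/2$.

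If $B\gamma^2\ge4$, Azuma's inequality bounds the probability of discarding $i^*$ by $e^{-B\gamma^2/32}$. For every $B\geq0$, this probability is therefore at most $e^{1/8-B\gamma^2/32}$. When $n=2$, Hoeffding's inequality gives the same bound with $k=1$. Finally, $B\gamma^2\ge T/(6PH_2)-1/4$. A union bound over the phases concludes the proof. ∎

## Appendix D. Proofs of Section 3

We use the following consequence of data processing. If $\mathbb P_0(\mathcal E)=q$ and $\mathrm{ent}$ denotes the binary entropy, then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\ge q\log\frac1{\mathbb P_1(\mathcal E)}-\mathrm{ent}(q).\tag{7}$$

### D.1 Proof of Theorem 3.1

It suffices to argue along an arbitrary sequence with $L\to\infty$ and $\Lambda\to\infty$. All $o(1)$ terms are uniform over algorithms.

**Step 1: a fact about ties.** For finite $\chi$, the probability of any event determined by the first $\lfloor\chi\rfloor$ duels is continuous in the matrix. Suppose that two rows of the matrix vanish. An arbitrarily small perturbation makes either arm the CW, and every answer is wrong for one of these two perturbations. As observed by STV, it follows that
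$$\mathbb P(N_\delta>\chi)\ge1-2\delta.\tag{8}$$

**Step 2: construction of the instances.** Partition the arms as $\{1\}\cup I\cup J$, with $|I|=n$. Set $\beta=K^{-3}$, $h=4/\beta$, $m=\kappa\Lambda h$, and

| Case | $n$ | $p_-$ | $p_+$ |
|---|---|---|---|
| (i) | $\lceil L\Lambda\rceil$ | $\Lambda/K$ | $1/(L\Lambda^2)$ |
| (ii) | $1$ | $L\Lambda/K$ | $1/\Lambda^2$ |

In both cases $|J|\sim K$, $p_+\to0$, and $\log(p_+/p_-)=\Lambda-3\log\Lambda\sim\Lambda$.

Within $J$, fix a tournament with gaps $\pm1/4$ in which each arm loses at least $K/4$ times. For $i\in I$, draw biases $(\theta_j)_{j\in J}$ from the prior $\Pi$ of Corollary B.3, and set $\Delta_{j,i}=-\Delta_{i,j}=\theta_j/2$. All other entries are zero. For each $i\neq1$, let $s_i$ be the number of witnesses against $i$.

Call a draw *typical* if $s_i$ lies within a factor $1\pm\Lambda^{-1/4}$ of $p|J|$. By Chernoff's bound, a draw is atypical with probability at most $2\exp\{-p_-|J|/(3\sqrt\Lambda)\}$. This is $o(1)$ in case (i) and $o(\delta)$ in case (ii).

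Since $a\le1/K$, a typical row has $h_i\sim h$ and $\gamma_i^{-2}\sim ph$. Also $\log\log(e/\gamma_i)\le\log K\le\Lambda+L$ eventually. The row therefore contributes $O(p_+(L+\Lambda)h)$ to $H^+_{\rm certify}$. This is $o(h)$ in case (i) and $o(Lh)$ in case (ii). The rows in $J$ contribute $O(KL)=o(h)$ to all terms together. So, when all rows in $I$ are typical,
$$H^+_{\rm certify}+H_{\rm explore}\sim H,\qquad\text{with }H\sim nh\text{ in case (i) and }H\sim Lh\text{ in case (ii)}.$$

It is enough to find a matrix with typical rows such that $\mathbb P(N_\delta>\chi)>\delta$, where
$$\chi=(1-\varepsilon/2)\,nm\ \text{ in case (i)},\qquad\chi=(1-\varepsilon/2)\,2Lm\ \text{ in case (ii)}.$$
Indeed, we then give arm $1$ a sufficiently small positive gap against every other arm. The matrix now lies in $\mathbb D_{\rm cw}$, the $\gamma_i$ and $h_i$ are unchanged, and the strict inequality persists by continuity.

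**Step 3: the information bound.** Consider any run of bounded length, and let $N_i$ count its duels between $i$ and $J$. Let $\mathbb P_0$ be its law when row $i$ vanishes, and $\mathbb P_1$ its law when that row is drawn from $\Pi$. Treat the other entries and their duels as independent randomness. Corollary B.3 with $A=p_+^{-1/4}$ gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le(1+o(1))\frac{\sqrt{2\pi e}\,\beta}{\Lambda}\,\mathbb E_0N_i=(1+o(1))\,\frac{\mathbb E_0N_i}{m}.\tag{9}$$

**Step 4: case (i).** Draw the rows in $I$ independently from $\Pi$ conditioned on being typical, and call the resulting law $\bar{\mathbb P}$. Suppose for a contradiction that $\bar{\mathbb P}(N_\delta>\chi)\le\delta$. Interrupt the algorithm after $\lfloor\chi\rfloor$ duels, so that $\sum_{i\in I}N_i\le\chi$.

Fix $i\in I$ and $y>0$, and let $\mathcal E=\{N_\delta>\chi\}\cup\{N_i>ym\}$. This event is determined by the run that is also interrupted just before $N_i$ would exceed $ym$. For that run, (9) bounds the divergence by $(1+o(1))y$.

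Under $\mathbb P_0$, rows $1$ and $i$ vanish, so $\mathbb P_0(\mathcal E)\ge1-2\delta$ by (8). Inequality (7) then gives $\mathbb P_1(\mathcal E)\ge e^{-y}-o(1)$. Conditioning row $i$ on being typical changes this probability by $o(1)$. Consequently, uniformly in $i$,
$$\bar{\mathbb P}(N_i>ym)\ge e^{-y}-o(1).$$
Integrating over $y$ with Fatou's lemma gives $\min_{i\in I}\bar{\mathbb E}N_i\ge(1-o(1))m$. This contradicts $\sum_{i\in I}N_i\le(1-\varepsilon/2)nm$. So some matrix with typical rows has $\mathbb P(N_\delta>\chi)>\delta$.

**Step 5: case (ii).** Let $I=\{2\}$, and interrupt the algorithm after $\lfloor\chi\rfloor$ duels. Under $\mathbb P_0$, rows $1$ and $2$ vanish, and $N_1+N_2\le\chi$. Exchanging the roles of these two arms if necessary, we may assume that $\mathbb E_0N_2\le\chi/2$. By (7), (8) and (9),
$$\mathbb P_1(N_\delta>\chi)\ge\delta^{\,1-\varepsilon/2+o(1)}.$$
This exceeds $2\delta$ eventually, while atypical draws have probability $o(\delta)$. So some typical draw has $\mathbb P(N_\delta>\chi)>\delta$. ∎

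### D.2 Proof of Theorem 3.2

If $\lambda>\sqrt m$, there is nothing to prove. Increasing $\lambda$ preserves the hypothesis, so for large $m_0$ it suffices to treat $1\le\lambda\le\sqrt m$.

Under $\mathbb P_0$, all means equal $1/2$. Under $\mathbb P_a$, they are independent and uniform on the three values $\frac12$ and $\frac12\pm\frac12\tanh a$. Identity (4) applies with $p=2/3$ and with $(z_{a,j}+z_{-a,j})/2$ in place of $z_{a,j}$. Since $D(w)\le w^2/(1+w)$, we have $D(\frac23(z-1))\le\frac43\phi(z)$. Lemma B.2(b) therefore gives
$$\int_0^\infty\mathrm{KL}(\mathbb P_0,\mathbb P_a)\,\frac{2\,da}{a^3}\le CT.\tag{10}$$

Put $\epsilon=a/6$ and $E=\epsilon^2T/\lambda$. Consider the values of $a$ for which
$$4\log(2Q)\le E\le\frac{\min\{K,T\}}{72\lambda}.\tag{11}$$
They satisfy $a\le1$, so $\frac12\tanh a>2\epsilon$. Let $\mathcal E=\{\hat t\ge\frac12-\epsilon\}$. The assumed guarantee gives $\mathbb P_0(\mathcal E)\ge1/2$.

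Under $\mathbb P_a$, at least $K/4$ arms have the lowest of the three means, except with probability $e^{-K/72}$. When they do, $\mathcal E$ implies an error larger than $\epsilon$. Hence
$$\mathbb P_a(\mathcal E)\le Qe^{-E}+e^{-K/72}\le2Qe^{-E}\le e^{-3E/4}.$$
By (7),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\ge\frac{3E}8-\log2\ge\frac E4=\frac{a^2T}{144\lambda}.$$
The endpoints of (11) have ratio $m/(288\lambda)\ge\sqrt m/288$. Substituting into (10) gives
$$\frac{T}{144\lambda}\,\log\frac{\sqrt m}{288}\le CT .$$
For $m_0$ large enough, this implies $\lambda\ge c_0\log m$. ∎
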